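# Timed Decision Making: Approximation Schemes for the Loss and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must choose one of several candidates can often pay to wait for events that clarify their utilities. Kalech and Reches (2015) formalized this as the timed decision making (TDM) problem and proved it NP-hard. For candidates affected by disjoint sets of independent events, they gave polynomial algorithms with errors at most $c(h-1)$ and $c(h)-c(1)$, where $c$ is the waiting cost and $h$ is the horizon. Under the same assumption, and for every fixed $\varepsilon>0$, we give a deterministic polynomial algorithm with error at most $\varepsilon\min\{L^*,c(h)-c(1)\}$. Here $L^*$ is what an optimal policy loses against an omniscient agent. The algorithm waits only when waiting is optimal. When the independent events may be shared by candidates, a randomized algorithm achieves error $\varepsilon L^*$ with high probability. We also prove that TDM is PSPACE-complete, even with disjoint events, trees of depth two and a linear cost. Unless P = NP, no polynomial algorithm always has error below $c(h-1)$.

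## 1. Introduction

Many choices are made while the relevant facts are still arriving. An investor who compares stocks knows that reports and court rulings are due on certain dates. Each may change which stock looks best, but the money earns nothing in the meantime. The investor therefore has to decide when to choose as well as what to choose.

Kalech and Reches (2015) model each candidate by a tree of timed events. Their OPTIMAL algorithm is exponential in the number of candidates. Their polynomial algorithms, OPTIMISTIC and PESSIMISTIC, have errors at most $c(h-1)$ and $c(h)-c(1)$ (their Theorems 4 and 8). These bounds are typically close to the cost of waiting to the very end, and more computation does not reduce them.

The problem is related to supermartingale stopping, where factors of $2$ and $e/(e-1)$ are known for the loss (Ma & Tzamos, 2023). It is also related to general optimal stopping, where sampling gives additive guarantees (Chen & Goldberg, 2018) or guarantees relative to the reward (AmaniHamedani et al., 2026). We seek an error that is an arbitrarily small fraction of the *unavoidable loss* $L^*$. This quantity never exceeds $c(h)$, and it can be exponentially smaller than both $c(h)$ and the utilities.

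Our contributions are the following.

1. For disjoint events and every fixed $\varepsilon$, we give a deterministic polynomial algorithm with error at most $\varepsilon\min\{L^*,c(h)-c(1)\}$. All its decisions to wait are optimal (Theorem 3).
2. For shared events, we give a randomized algorithm whose policy has error at most $\varepsilon L^*$ with high probability. The exponent of its running time does not depend on $\varepsilon$ (Theorem 4).
3. We strengthen NP-hardness to PSPACE-completeness, already for disjoint events and trees of depth two. Depth one is polynomial (Theorem 1).
4. We show that the bound $c(h-1)$, unlike $c(h)-c(1)$, cannot be reduced by any factor in polynomial time unless P = NP (Theorem 2).

Section 2 describes the model and states the hardness results. Section 3 introduces checkpoints, on which the algorithms of Sections 4 and 5 are based. Section 6 compares the guarantees, Section 7 discusses related work, and Section 8 concludes.

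## 2. Model Description

We use the model of Kalech and Reches and write $c$ for their cost function $\mathcal{CST}$.

**Definition 1 (instance)** An instance has mutually independent finite random variables, the *timed variables*, each revealed at a given time in $\{1,\dots,h\}$. Each candidate $i\in\{1,\dots,m\}$ has a tree. Its internal nodes branch on timed variables, whose times strictly increase along every path, and its leaves carry utilities. The cost $c$ is nondecreasing, with $c(0)=0$. The instance is *disjoint* if no variable occurs in two different trees.

The trees and the table of $c$ are given explicitly, with rational numbers in binary, and $n$ is the input length. We discard edges of probability zero.

Let $\omega_i$ be the leaf eventually reached in tree $i$, and let $U_i$ be its utility. Let $X_i(t)$ be the first node on the path to $\omega_i$ that is a leaf or has time greater than $t$. The *state* at time $t$ is the assignment of the variables revealed so far, and $E_t$ is expectation given the state. The expected utility $V_i(t)=E_tU_i$ depends only on $X_i(t)$. We put $d_t=c(t+1)-c(t)$.

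**Definition 2 (TDM problem)** A policy chooses *stop* or *wait* in each state and stops by time $h$. If $\tau$ is its stopping time, its global expected gain is $E[\max_iV_i(\tau)-c(\tau)]$. The TDM problem is to maximize this gain. The *error* of a policy is the optimal gain minus its gain.

Thus stopping at time $t$ is charged $c(t)$, as in Algorithm 2 of Kalech and Reches.

**Definition 3 (regret and loss)** The regret at time $t$ and the loss of $\tau$ are
$$R_t=E_t\max_iU_i-\max_iV_i(t),\qquad L(\tau)=E[R_\tau+c(\tau)].$$
The minimum loss is denoted $L^*$.

The gain of $\tau$ equals $E\max_iU_i-L(\tau)$, so its error is $L(\tau)-L^*$. A maximum of martingales is a submartingale, so $R$ is a nonnegative supermartingale with $R_h=0$. The optimal remaining loss $W_t$ and the loss from waiting $Q_t$ satisfy
$$W_h=0,\qquad Q_t=d_t+E_tW_{t+1},\qquad W_t=\min\{R_t,Q_t\}.$$
In particular, $L^*=W_0\le\min\{R_0,c(h)\}$.

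For example, let one stock be worth 200 surely. At time 1, a second stock turns out to be worth 200 with probability 0.99. Otherwise it enters a lawsuit, which at time 2 makes it worth 0 or 400 with equal probability. Let $c(1)=0.01$ and $c(2)=1.01$. Stopping at the fixed times $0,1,2$ loses $1$, $1.01$ and $1.01$. PESSIMISTIC compares only fixed times, so it stops at once. The optimal policy waits one step and continues only if there is a lawsuit. Its loss is $0.02$, fifty times smaller.

**Definition 4 (pessimistic policy)** A policy is *pessimistic* if it waits only in states where $Q_t<R_t$.

**Lemma 1** *A pessimistic policy has error $E[R_\tau-W_\tau]$. If, in addition, $R_\tau-W_\tau\le\varepsilon R_\tau/2$ always holds, where $\varepsilon\le1$, then its error is at most $\varepsilon L^*$.*

**Proof:** For $t<\tau$ we have $W_t=d_t+E_tW_{t+1}$. Hence $L^*=E[W_\tau+c(\tau)]$, which gives the first claim. The additional condition implies $R_\tau\le2W_\tau$, so $R_\tau-W_\tau\le\varepsilon W_\tau$. Finally, $EW_\tau\le L^*$. □

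The next two theorems limit what an efficient algorithm can achieve. They are proved in Appendix A. The depth of a tree is the largest number of variables on one of its paths.

**Theorem 1** *Deciding whether the optimal gain is at least a given rational number is PSPACE-complete, and finding an optimal first action is PSPACE-hard. Both statements hold for disjoint instances with binary trees of depth at most two, utilities in $\{0,20,24,25\}$ and $c(t)=4t$. Instances of depth at most one are solvable in polynomial time.*

**Theorem 2** *Unless P = NP, no deterministic polynomial algorithm has error strictly below $c(h-1)$ on all disjoint instances with $h=2$ and $c(1)>0$.*

## 3. A Checkpoint Approach

To estimate the value of waiting, we consider an agent that may stop only at a few random times. We measure the distance between these times by the waiting cost divided by a positive martingale $N$. Since $E_tN_h=N_t$, every stopping time $\sigma$ and adapted process $a$ satisfy
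$$E_\sigma\sum_{t\ge\sigma}a_t=E_\sigma\Big[N_h\sum_{t\ge\sigma}\frac{a_t}{N_t}\Big].\tag{1}$$

**Definition 5 (checkpoints)** Stopping times $\sigma_0\le\dots\le\sigma_k\le h$ are *checkpoints of mesh $\eta$* for $N$ if
$$\sum_{\sigma_i<t<\sigma_{i+1}}d_t/N_t\le\eta\qquad\text{for all }i<k.$$
For an adapted process $P\ge0$, the *checkpoint values* are
$$w_k=P_{\sigma_k},\qquad w_i=\min\big\{P_{\sigma_i},\,E_{\sigma_i}[c(\sigma_{i+1})-c(\sigma_i)+w_{i+1}]\big\}.\tag{2}$$

By backward induction, $Ew_0$ is the minimum of $E[P_\tau+c(\tau)-c(\sigma_0)]$ over policies that stop at a checkpoint.

**Definition 6 (clock)** A *clock* is a nondecreasing adapted process $I(t)$, $t<h$, with $I(-1)=0$. Its *$\eta$-checkpoints* are defined by taking $\sigma_i$ to be the first $t\in\{0,\dots,h-1\}$ with $I(t)\ge i\eta$, or $h$ if there is none.

For these checkpoints $\sigma_0=0$. Moreover, the increments $I(t)-I(t-1)$ with $\sigma_i<t<\sigma_{i+1}$ sum to at most $\eta$.

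**Lemma 2** *Let $N\ge R$ be a positive martingale, and let $0=\sigma_0\le\dots\le\sigma_k$ have mesh $\eta$. If $\tau$ is optimal and $P=R$, then*
$$L^*\le w_0\le L^*+\eta N_0+E[N_h\mathbf 1\{\sigma_k<\tau\}].$$

**Proof:** The first inequality is immediate. Put $\tau_1=\min\{\tau,\sigma_k\}$. Then
$$L(\tau_1)\le L^*+E[R_{\sigma_k}\mathbf 1\{\sigma_k<\tau\}]\le L^*+E[N_h\mathbf 1\{\sigma_k<\tau\}].$$
Let $\tau_2$ be the first checkpoint at or after $\tau_1$. As $R$ is a supermartingale, $ER_{\tau_2}\le ER_{\tau_1}$. All times $t$ with $\tau_1\le t<\tau_2$ lie strictly between the same two consecutive checkpoints. Applying (1) with $a_t=d_t\mathbf 1\{\tau_1\le t<\tau_2\}$ gives $E[c(\tau_2)-c(\tau_1)]\le\eta N_0$. The claim follows from $w_0\le L(\tau_2)$. □

## 4. A Deterministic Approach

Throughout this section the instance is disjoint and $\varepsilon\in(0,1]$ is a fixed rational number.

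### 4.1 CHECKPOINT Algorithm

The algorithm computes two estimates, and waits if either one proves that waiting is better. Put $\delta=\varepsilon/4$.

**Procedure 1** *At time $t<h$:*

1. *Prune the trees according to the current state and compute $R_t$. Put $C_t=c(h)-c(t+1)$.*
2. *Compute $\hat Q$ with $|\hat Q-Q_t|\le\delta C_t$ (Lemma 6).*
3. *Compute $\hat W$ with $|\hat W-W_t|\le\delta R_t$ (Lemma 7).*
4. *Wait if $\hat Q+\delta C_t<R_t$ or $\hat W+\delta R_t<R_t$. Otherwise stop and choose a candidate that maximizes $V_i(t)$.*

The pruned trees and the cost $c(t+\cdot)-c(t)$ form a new instance. It therefore suffices to construct the estimates at time 0.

### 4.2 Analysis

We first show how to compute with functions on the exponentially large state space.

**Definition 7 (product form)** A *product form* for a random variable $f$ is an expression
$$f=\sum_a\prod_{i=1}^mf_{a,i}(\omega_i),$$
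where each $f_{a,i}$ is an explicit rational table on the leaves of tree $i$. We call $f$ *tractable* if we can compute a product form for it in polynomial time, for fixed $\varepsilon$. An event is tractable if its indicator is.

Product forms can be added, scaled and multiplied in pairs in time polynomial in their bit length. Given the state, the $\omega_i$ are independent, and the law of $\omega_i$ depends only on $X_i(t)$. Since $X_i(t)$ is itself a function of $\omega_i$, we can apply $E_t$ to each factor separately and obtain another product form. If the events $\{\sigma=t\}$ are tractable, we can also apply $E_\sigma=\sum_t\mathbf 1\{\sigma=t\}E_t$.

Suppose each $Y_i$ depends only on $\omega_i$, and let $y_1<\dots<y_p$ list all their values. Then
$$\max_iY_i=y_p-\sum_{a<p}(y_{a+1}-y_a)\prod_i\mathbf 1\{Y_i\le y_a\}.$$
Hence $R_t$ is tractable. The remaining operation in (2) is the minimum, which we approximate.

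**Definition 8 (piecewise additive)** A random variable is *piecewise additive* if there is a partition into polynomially many tractable events, on each of which it equals $\sum_ig_i(\omega_i)$. The tables $g_i$ must be nonnegative and computable in polynomial time. They may depend on the event.

**Lemma 3** *Let $G$ be piecewise additive.*

*(a) For rational $\lambda>0$ there is a tractable event $H(\lambda)$, increasing in $\lambda$, with*
$$\{G<\lambda\}\subseteq H(\lambda)\subseteq\{G<2\lambda\}.$$

*(b) If $G>0$, there is a variable $\rho$ with $G<\rho\le4G$ that takes polynomially many values, each on a tractable event.*

*(c) Suppose $G>0$, $f$ and $g$ are tractable, and $|f-g|\le7G$. For each fixed $\zeta>0$ there is a tractable $\varphi$ with $|\varphi-\min\{f,g\}|\le\zeta G$.*

**Proof:** (a) We work on one piece, then multiply by its indicator and sum over the pieces. Put $\kappa_i=\min\{m,\lfloor mg_i/\lambda\rfloor\}$ and $H(\lambda)=\{\sum_i\kappa_i<m\}$. This event increases with $\lambda$ and contains $\{G<\lambda\}$. When it occurs, no $\kappa_i$ is capped, so $mG/\lambda<\sum_i(\kappa_i+1)<2m$.

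By solving a Vandermonde system, we find rationals $b_1,\dots,b_{m^2+1}$ with $\sum_zb_zz^s=\mathbf 1\{s<m\}$ for $s=0,\dots,m^2$. The indicator of $H(\lambda)$ is then $\sum_zb_z\prod_iz^{\kappa_i}$.

(b) Let $\rho=2\lambda$, where $\lambda$ is the least integer power of two for which $H(\lambda)$ occurs. By (a), $\lambda/2\le G<2\lambda$. The values of $G$ lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, so polynomially many powers arise. Each arises on the tractable event $H(\lambda)\setminus H(\lambda/2)$.

(c) Let $p$ be the Bernstein polynomial of degree $\nu=\lceil(14/\zeta)^2\rceil$ for $|x|$ on $[-1,1]$. It has rational coefficients and uniform error at most $1/\sqrt\nu$. Put
$$\varphi=\frac{f+g}2-\sum_v\mathbf 1\{\rho=v\}\,\frac{7v}2\,p\Big(\frac{f-g}{7v}\Big).$$
This is tractable because $\nu$ is constant. On $\{\rho=v\}$ the argument of $p$ lies in $[-1,1]$, so the error is at most $7\rho/(2\sqrt\nu)\le\zeta G$. □

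We can now evaluate a constant number of checkpoints.

**Lemma 4** *Fix $k\ge1$ and $\zeta\in(0,1]$. Let $N$ be a positive martingale with each $N_t$ piecewise additive. Let $P$ be adapted and tractable, with $0\le P_t\le N_t$. Let $\sigma_0,\dots,\sigma_k$ have mesh 1, with all events $\{\sigma_i=t\}$ tractable. Then $Ew_0$ can be computed to within $\zeta N_0$ in polynomial time.*

**Proof:** The mesh does not bound the first step after a checkpoint, so we cap the cost of that step. Obtain $\rho_t$ from Lemma 3(b) with $G=N_t$, and put
$$b_i=E_{\sigma_i}\Big[\mathbf 1\{\sigma_i<\sigma_{i+1}\}\min\{d_{\sigma_i},\rho_{\sigma_i}\}+\sum_{\sigma_i<t<\sigma_{i+1}}d_t\Big].$$
This variable is tractable, and (1) gives $0\le b_i\le5N_{\sigma_i}$. We claim that
$$w_i=\min\{P_{\sigma_i},\,b_i+E_{\sigma_i}w_{i+1}\}.$$
The cap can matter only if $\sigma_i<\sigma_{i+1}$ and $d_{\sigma_i}>N_{\sigma_i}$. This event is known at time $\sigma_i$. When it occurs, the capped and uncapped costs both exceed $P_{\sigma_i}$, so both minima equal $P_{\sigma_i}$. This proves the claim.

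Starting with $\hat w_k=P_{\sigma_k}$, we construct tractable variables with
$$|\hat w_i-w_i|\le\frac{k-i}{k}\,\zeta N_{\sigma_i}.$$
Given $\hat w_{i+1}$, put $g=b_i+E_{\sigma_i}\hat w_{i+1}$. By optional sampling, $g$ differs from $b_i+E_{\sigma_i}w_{i+1}$ by at most $(k-i-1)\zeta N_{\sigma_i}/k$. Since $0\le w_{i+1}\le N_{\sigma_{i+1}}$, we get $-N_{\sigma_i}\le g\le7N_{\sigma_i}$. Hence $|P_{\sigma_i}-g|\le7N_{\sigma_i}$.

The variable $N_{\sigma_i}$ is piecewise additive, as we see by intersecting the pieces of $N_t$ with $\{\sigma_i=t\}$. Lemma 3(c), with accuracy $\zeta/k$, now gives $\hat w_i$. After $k$ rounds we return $E\hat w_0$. □

Each round expands a polynomial of degree $O(k^2/\zeta^2)$, which raises the bit length of the forms to a power of that order. In both applications below, the initial forms have length $n^{O(1)}$, apart from the encoding of the fixed parameters. The total time is therefore $n^{(2k/\zeta)^{O(k)}}$.

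Both applications also use the following standard bound. Its proof is the threshold argument of Samuel-Cahn (1984).

**Lemma 5** *Let $Y_j\ge0$ be independent, let $\lambda>0$, and put $A=\sum_jE(Y_j-\lambda)^+$. Then*
$$\tfrac12\min\{\lambda,A\}\le E\max_jY_j\le\lambda+A.$$

**Proof:** The upper bound follows from $\max_jY_j\le\lambda+\sum_j(Y_j-\lambda)^+$. If $\Pr(\max_jY_j>\lambda)\ge1/2$, the lower bound is clear. Otherwise, take expectations in
$$\max_jY_j\ge\sum_j(Y_j-\lambda)^+\,\mathbf 1\{Y_l\le\lambda\text{ for all }l\ne j\}.$$
By independence, the right side has expectation at least $A/2$. □

We now construct the first estimate.

**Lemma 6** *Put $C=c(h)-c(1)$. Then $Q_0$ can be computed to within $\delta C$ in polynomial time.*

**Proof:** We have $Q_0=c(1)+EW_1$ and $0\le W_1\le C$, so assume $C>0$. Put $k=\lceil2/\delta\rceil$, and let $\sigma_i$ be the last time $t\le h$ with $c(t)\le c(1)+iC/k$. Then $c(\sigma_0)=c(1)$ and $\sigma_k=h$.

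Rounding a stopping time $\tau\ge1$ up to a checkpoint adds at most $C/k$ to its cost and does not increase its expected regret. Thus, for $P=R$,
$$EW_1\le Ew_0\le EW_1+\delta C/2.$$

Next we replace $R$ by a bounded process. Let the *leader* at time $t$ be the least index that maximizes $V_i(t)$. The event that $i$ is the leader and $X_i(t)=x$ imposes one condition on each tree, so it is tractable. On this event, independence gives
$$R_t=E_t\max_{j\ne i}\mu_x(U_j),\qquad\text{where }\ \mu_x(u)=E[(u-U_i)^+\mid X_i(t)=x].$$
On the same event define $G_t=\sum_{j\ne i}E_t(\mu_x(U_j)-2C)^+$. Then $G_t$ is piecewise additive.

Let $H_t$ be the event given by Lemma 3(a) for $G_t$ and $\lambda=2C$. By its construction, it is determined at time $t$. Lemma 5 shows that $R_t\le6C$ on $H_t$ and $R_t\ge C$ off $H_t$. Define $P_t=R_t$ on $H_t$ and $P_t=C$ elsewhere. Then $\min\{P_t,C\}=\min\{R_t,C\}$ and $P_h=0$.

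The second argument of the minimum in (2) is at most $C$, since one can wait until $h$. So $P$ and $R$ have the same checkpoint values. Apply Lemma 4 with $N\equiv6C$ and $\zeta=\delta/12$. □

The second estimate must account for rare states in which the regret is far above $R_0$. A natural clock for this purpose is $\sum_td_t/N_t$, but we do not know how to make its checkpoints tractable. We instead give each candidate its own clock and follow the slowest one.

**Lemma 7** *$W_0$ can be computed to within $\delta R_0$ in polynomial time.*

**Proof:** If $R_0=0$, then $W_0=0$. Assume $R_0>0$, and let candidate 1 be the leader at time 0. Put $\eta=1/\lceil16/\delta\rceil$, $k=\eta^{-3}$ and $K=k\eta=\eta^{-2}$.

*The martingale.* For each value $u$ of $U_1$, define
$$e(u)=E\max_{j\ge2}(U_j-u)^+,\qquad\lambda(u)=2e(u)+R_0,\qquad A(u)=\sum_{j\ge2}E(U_j-u-\lambda(u))^+.$$
Then $Ee(U_1)=R_0$. Since $\lambda(u)>2e(u)$, Lemma 5 forces $A(u)\le2e(u)\le\lambda(u)$. Put
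$$Z_1=\lambda(U_1),\qquad Z_j=(U_j-U_1-\lambda(U_1))^+\quad(j\ge2),$$
and let $N^j_t=E_tZ_j$ and $N_t=\sum_jN^j_t$.

The martingale $N$ is positive, and $N_0\le3R_0+2R_0=5R_0$. From $N_h\ge\max_iU_i-U_1$ we get $N_t\ge R_t$. Each $N^j_t$ depends only on $X_1(t)$ and $X_j(t)$. Hence $N_t$ is piecewise additive, with pieces $\{X_1(t)=x\}$.

*The clock.* Put $B^1_t=N^1_t$, and $B^j_t=N^1_t+N^j_t$ for $j\ge2$. Define
$$I_j(t)=\sum_{s=0}^td_s/B^j_s,\qquad I(t)=\min_jI_j(t),$$
and let $\sigma_0,\dots,\sigma_k$ be the $\eta$-checkpoints of $I$. Every $I_j$ increases by at least $d_t/N_t$ at time $t$, and therefore so does $I$. Thus the checkpoints have mesh $\eta$.

For $t<h$ we have $\{\sigma_i\le t\}=\bigcap_j\{I_j(t)\ge i\eta\}$. Once $\omega_1$ is fixed, the $j$th condition involves only $\omega_j$. Summing over the values of $\omega_1$ gives a product form. So the events $\{\sigma_i=t\}$ are tractable.

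*The number of checkpoints suffices.* Let $\tau$ be optimal. We claim that
$$E[N_h\mathbf 1\{\sigma_k<\tau\}]\le\eta N_0+\eta R_0/2.\tag{3}$$
Fix $j$. For $l\notin\{1,j\}$, independence gives $E[N^l_t\mid\omega_1,\omega_j]=E[Z_l\mid X_1(t)]$. These terms sum to at most $E[A(U_1)\mid X_1(t)]\le N^1_t$. Consequently,
$$E[N_t\mid\omega_1,\omega_j]\le2B^j_t.\tag{4}$$

Let $u_{j,t}=\min\{I_j(t),K\}-\min\{I_j(t-1),K\}$. Then $0\le u_{j,t}\le d_t/B^j_t$ and $\sum_{t<h}u_{j,t}\le K$. If $\sigma_k<\tau$, every clock reaches $K$ before $\tau$, so $\sum_{t<\tau}u_{j,t}=K$. Applying $2\le y+1/y$ with $y=\eta N_t/B^j_t$, we obtain
$$2K\,\mathbf 1\{\sigma_k<\tau\}\le\eta\sum_{t<h}u_{j,t}\frac{N_t}{B^j_t}+\frac1\eta\sum_{t<\tau}\frac{d_t}{N_t}.$$

Multiply by $Z_j$, take expectations, and sum over $j$. The left side becomes $2K\,E[N_h\mathbf 1\{\sigma_k<\tau\}]$. The variables $Z_j$, $u_{j,t}$ and $B^j_t$ are functions of $(\omega_1,\omega_j)$, so by (4) the first term on the right contributes at most $2\eta KN_0$. By (1), the second contributes $E[c(\tau)]/\eta\le R_0/\eta$. Dividing by $2K$ proves (3).

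*The estimate.* Take $P=R$. Lemma 2 and (3) give $0\le w_0-W_0\le2\eta N_0+\eta R_0/2$. Lemma 4 computes $w_0$ to within $\eta N_0$. The total error is at most $16\eta R_0\le\delta R_0$. □

Combining the two estimates gives our main result.

**Theorem 3** *For disjoint instances and every fixed $\varepsilon\in(0,1]$, Procedure 1 is deterministic and runs in polynomial time, namely $n^{2^{\mathrm{poly}(1/\varepsilon)}}$. Its policy is pessimistic and has error at most*
$$\varepsilon\min\{L^*,\;c(h)-c(1)\}.$$

**Proof:** The time bound follows from the bound stated after Lemma 4, since $k$ and $1/\zeta$ are polynomial in $1/\varepsilon$. If the procedure waits, then $Q_t<R_t$ or $W_t<R_t$. These two conditions are equivalent, so the policy is pessimistic.

If it stops at $t<h$, both tests have failed. Hence $R_t-W_t\le2\delta R_t$, and
$$R_t-W_t=(R_t-Q_t)^+\le2\delta\,(c(h)-c(1)).$$
At $t=h$ we have $R_t-W_t=0$. Since $2\delta=\varepsilon/2$, Lemma 1 gives both error bounds. □

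**Corollary 1** *If, on a disjoint instance, the optimal gain is at least half of the omniscient utility $E\max_iU_i$, then Procedure 1 obtains at least $1-\varepsilon$ times the optimal gain.*

This holds because $L^*$ is then at most the optimal gain.

## 5. Shared Timed Variables

When trees share variables, conditional expectations no longer factor. We keep the checkpoints and evaluate them by sampling.

### 5.1 Sampling Algorithm

We describe the decision at time 0, with candidate 1 as the leader. Put $a=\frac1m\sum_jE(U_j-U_1)^+$. Then $a\le R_0$, and $a=0$ exactly when $R_0=0$. In that case we stop. Otherwise define
$$Z=a+\max_jU_j-U_1,\qquad N_t=E_tZ,\qquad\tilde E_tf=E_t[Zf]/N_t.$$
Then $N\ge R$ and $N_0\le2R_0$. Also,
$$p_t:=\frac{R_t}{N_t}=1-\frac{a+\max_jV_j(t)-V_1(t)}{N_t}\in[0,1].\tag{5}$$

We sample by the method of Karp, Luby and Madras (1989). The variable $\bar Z=a+\sum_j(U_j-U_1)^+$ is a nonnegative combination of polynomially many indicators of partial assignments: the empty assignment, and one for each compatible pair of leaves. In any state we can therefore compute $E_t\bar Z$ and sample from the law weighted by $\bar Z$.

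Under that law, $Z/\bar Z$ lies in $[1/m,1]$ and has mean $N_t/E_t\bar Z$. Averaging this ratio estimates $N_t$ to relative error $\gamma$ in time polynomial in $n/\gamma$. Accepting a sample with probability $Z/\bar Z$ produces a sample for $\tilde E_t$ in expected polynomial time.

There are at most $2^{\mathrm{poly}(n)}$ states. Suppose an estimator succeeds with probability at least $2/3$ in each state. Take the median of $\mathrm{poly}(n,\log(1/\beta))$ runs, and use the same random bits in all states. By a union bound, the resulting function is accurate in every state with probability at least $1-\beta$. We call this *freezing* the estimator.

**Procedure 2** *Put $\eta=1/\lceil224/\varepsilon\rceil$, $k=\eta^{-2}$, $\gamma=\eta/k$ and $B=\gamma^{-2}$.*

1. *Freeze an estimator $\hat N>0$ so that $|N_t/\hat N_t-1|\le\gamma$ in all states with probability at least $0.9$. Obtain $\hat p_t$ by using $\hat N_t$ on the right of (5) and clipping to $[0,1]$.*
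2. *Let $\sigma_0,\dots,\sigma_k$ be the $\eta$-checkpoints of the clock $\sum_{s\le t}d_s/\hat N_s$.*
3. *Evaluate the recursion*
$$\hat v_k=\hat p_{\sigma_k},\qquad\hat v_i=\min\Big\{\hat p_{\sigma_i},\ \tilde E_{\sigma_i}\Big[\sum_{\sigma_i\le t<\sigma_{i+1}}\min\{1,d_t/\hat N_t\}+\hat v_{i+1}\Big]\Big\},$$
*replacing each expectation by an average over $B$ fresh samples. Return $\hat p_0$ minus the result.*

The policy freezes Procedure 2 with failure probability $\beta$. It waits exactly when the resulting estimate exceeds $28\eta$.

### 5.2 Analysis

**Theorem 4** *For arbitrary instances and $\varepsilon,\beta\in(0,1)$, the sampling algorithm runs in time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n,\log(1/\beta))$. With probability at least $1-\beta$ over its random bits, its policy is pessimistic and has error at most $\varepsilon L^*$.*

**Proof:** Assume that step 1 succeeds. Then $N$ and $\hat N$ are within a factor of 2, so the checkpoints have mesh $2\eta$ for $N$. For an optimal $\tau$, identity (1) gives
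$$E[N_h\mathbf 1\{\sigma_k<\tau\}]\le\frac2{k\eta}E\Big[N_h\sum_{t<\tau}\frac{d_t}{N_t}\Big]=2\eta E[c(\tau)]\le2\eta N_0.$$
By Lemma 2, $|w_0-W_0|\le4\eta N_0$.

Divide (2), with $P=R$, by $N_{\sigma_i}$ and use (1). This shows that $v_i=w_i/N_{\sigma_i}$ satisfies the recursion of step 3 without hats. The cap at 1 is harmless: it can affect only the term $t=\sigma_i$, which is known at time $\sigma_i$, and in that case the minimum is $p_{\sigma_i}\le1$ either way.

The sum in the recursion is at most 2. Introducing the hats changes it by at most $2\gamma$, and changes $p_t$ by at most $\gamma$. Therefore $|\hat v_0-v_0|\le(2k+1)\gamma\le3\eta$.

The quantities being averaged lie in $[0,3]$, and the minimum is 1-Lipschitz. So each level of sampling adds at most $2/\sqrt B$ to the expected absolute error, for a total of $2\eta$. By Markov's inequality, the sampling error is at most $20\eta$ with probability at least $0.9$.

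The procedure draws at most $B^{k+1}$ samples. We abort it after ten times the bound on its expected running time, which happens with probability at most $0.1$. Altogether, with probability at least $0.7$ it returns $(R_0-W_0)/N_0$ to within $4\eta+3\eta+20\eta+\gamma\le28\eta$.

After freezing, this accuracy holds in all states with probability at least $1-\beta$. Waiting then implies $W_t<R_t$, and stopping implies $R_t-W_t\le112\eta R_t\le\varepsilon R_t/2$. Lemma 1 completes the proof. □

## 6. Evaluation

Our evaluation is theoretical. Table 1 compares the guarantees with those of Kalech and Reches.

| Policy | Instances | Time | Error bound |
|---|---|---|---|
| OPTIMAL | all | exponential in $m$ | $0$ |
| OPTIMISTIC | disjoint | polynomial | $c(h-1)$ |
| PESSIMISTIC | disjoint | polynomial | $c(h)-c(1)$ |
| CHECKPOINT | disjoint | $n^{2^{\mathrm{poly}(1/\varepsilon)}}$, deterministic | $\varepsilon\min\{L^*,c(h)-c(1)\}$ |
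| Sampling | all | $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$, randomized | $\varepsilon L^*$ with high probability |

Table 1: Running times and error bounds.

We have run no experiments. The dependence on $\varepsilon$ is too large for the new algorithms to be practical as they stand.

## 7. Related Work

### 7.1 Optimal Stopping

The model, its NP-hardness and the idea of a pessimistic policy are due to Kalech and Reches (2015), building on Kalech and Pfeffer (2010) and Reches, Kalech and Stern (2011). Their hardness proof uses variables shared among trees. Ours applies to the disjoint instances for which their approximations are analyzed.

Ma and Tzamos (2023) formulate the purchase of information as **supermartingale stopping**, whose objective has the form of our loss. They obtain competitive ratios of $2$ deterministically and $e/(e-1)$ with randomization. The idea of accumulating reciprocals of the current value, which underlies our clocks, comes from their work. Their algorithms do not know the law of the process. We use the known trees to reach $1+\varepsilon$.

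Chen and Goldberg (2018) give a randomized **additive scheme** for bounded stopping problems with a simulator. Applied to the loss truncated at $c(h)$, it already yields error $\varepsilon c(h)$. Theorem 3 differs in being deterministic and in bounding the error relative to $L^*$. Their relative bound for minimization depends on a moment ratio, which can be exponentially large in TDM.

AmaniHamedani et al. (2026) give a Monte Carlo **multiplicative scheme** for nonnegative rewards, given oracles for probabilities and for the prophet's value. Its running time has an exponent that depends on $1/\varepsilon$ and on the iterated logarithm of the horizon. They use dominating martingales and a change of measure toward rare paths, and both devices also appear here. Their guarantee is relative to the reward, so it gives no constant factor for the loss.

### 7.2 Stochastic Optimization and Complexity

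Reducing a policy to a constant number of adaptive rounds is a known route to approximation schemes (Fu, Li, & Xu, 2018; see also Segev & Singla, 2020). In TDM even one round has exponentially many states, which is why we need product forms. Li and Deshpande (2011) exploit independence in a similar way, by expanding a utility function into exponentials. Step 3 of Procedure 2 is sparse sampling (Kearns, Mansour, & Ng, 2002).

PSPACE-hardness is known for games against nature (Papadimitriou, 1985) and for pricing compound options (Braverman & Pasricha, 2014). In Theorem 1, the agent acts only by stopping once, and its payoff is a maximum over independent trees with at most four leaves each.

## 8. Summary and Future Work

Exact timed decision making is PSPACE-complete from depth two onward. Nevertheless, its loss can be approximated within any fixed factor above one in polynomial time, deterministically for disjoint instances and with randomization in general. For disjoint instances, the error bound of PESSIMISTIC can be reduced by any constant factor, whereas that of OPTIMISTIC cannot unless P = NP.

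We leave two questions. The first is whether a deterministic scheme can have an exponent independent of $\varepsilon$. The second is whether randomization can be avoided when variables are shared.

## Appendix A. Proofs of Theorems 1 and 2

We first rewrite a quantified Boolean formula using two operations that a stopping problem can imitate.

**Lemma 8** *From a quantified Boolean formula $\Phi$, we can construct in polynomial time a linear system $Az=b$ over $z\in\{0,1\}^r$, with entries in $\{0,1,2,3\}$, and a label SUM or AND for each index, with index 1 labeled SUM, such that the following holds. Define $f_r(z)=\mathbf 1\{Az=b\}$ and, for $y\in\{0,1\}^{t-1}$,*
$$f_{t-1}(y)=\begin{cases}f_t(y,0)+f_t(y,1)&\text{if }t\text{ is labeled SUM},\\ (f_t(y,0)+f_t(y,1)-1)^+&\text{if }t\text{ is labeled AND}.\end{cases}$$
*Then every $f_t$ takes values in $\{0,1\}$, and $f_0$ is the truth value of $\Phi$.*

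**Proof:** Let $\Phi$ have variables $x_1,\dots,x_\ell$, in prefix order, and matrix $\phi$. Let $\Phi(x_1,\dots,x_i)$ be its truth value once the first $i$ variables are fixed. Let $\circ_i$ be $\vee$ if $x_i$ is existential and $\wedge$ otherwise.

Introduce bits $a_i^0,a_i^1$, which guess the truth values of the two branches at $x_i$. Put $v_0=1$ and $v_i=a_i^{x_i}$. Let $\Psi$ be the conjunction of the $\ell$ conditions $v_{i-1}=a_i^0\circ_ia_i^1$ and the condition $v_\ell=\phi(x)$.

Build a NAND circuit for $\Psi$. For each gate with inputs $u,u'$, add bits $g,g'$ and the equation $u+u'+2g+g'=3$. This equation has a unique solution $(g,g')$, and in it $g=\mathrm{NAND}(u,u')$. Add one more equation setting the output to 1.

Order the bits in blocks $(a_i^0,a_i^1,x_i)$, followed by the gate bits. Label the $x_i$ AND and all other bits SUM. Summing out the gate bits gives $\Psi$, and by uniqueness every intermediate value is 0 or 1.

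We show by backward induction that the function of the first $i$ blocks is the indicator of the following statement: the first $i$ conditions hold, and $v_i=\Phi(x_1,\dots,x_i)$. This is true for $i=\ell$. Suppose it is true for $i$. Applying AND to $x_i$ forces $a_i^s=\Phi(x_1,\dots,x_{i-1},s)$ for both $s=0,1$. At most one pair $(a_i^0,a_i^1)$ survives, so the next two sums are 0 or 1. For that pair, the $i$th condition says exactly that $v_{i-1}=\Phi(x_1,\dots,x_{i-1})$. This completes the induction, and $i=0$ gives the lemma. □

**Proof of Theorem 1:** *Upper bounds.* We evaluate the dynamic program depth first, enumerating assignments one at a time. The conditional gain of any policy is a sum of terms, each a product of outcome probabilities of distinct variables multiplied by a utility minus a cost. These terms have a common denominator of polynomial length, so polynomial space suffices.

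At depth at most one, the relevant state consists of the time and the best utility revealed so far. The law of the best utility revealed at a given time is obtained by multiplying distribution functions over the variables of that time. The dynamic program therefore has polynomial size.

For hardness, we reduce from quantified Boolean formulas (Stockmeyer & Meyer, 1973), using Lemma 8.

*Encoding the equations.* We use prime factors, as in the classical hardness proof for Subset Product. Let $S$ be the sum of all entries of $A$ and $b$. Choose distinct primes $p_e>2S$ of polynomial magnitude, one for each equation $e$, and put $\theta_e=1-1/p_e$. Define
$$\alpha_t=\prod_e\theta_e^{A_{et}}\quad(1\le t\le r),\qquad\alpha_0=\frac12\prod_e\theta_e^{-b_e},\qquad\Lambda=\prod_{t=0}^r\alpha_t.$$
A product of at most $S$ factors $\theta_e$ is at least $1/2$. So every $\alpha_t$ lies in $[1/2,1]$, and $\Lambda\in[1/4,1]$. Put
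$$\xi(z)=2\alpha_0\prod_{t\ge1}\alpha_t^{z_t}=\prod_e\theta_e^{(Az-b)_e}.$$

If $Az=b$, then $\xi=1$. Otherwise the largest $p_e$ with a nonzero exponent cannot cancel, so $\xi\ne1$. In that case $\xi$ is a ratio of distinct positive integers, each at most $p^S$, where $p=\max_ep_e$. Hence
$$\xi+1/\xi\ge2+\gamma,\qquad\text{where }\gamma=p^{-2S}\le1/2.$$

*The candidates.* Let $h=r+1$ and $c(t)=4t$. We create the following candidates, using a separate variable at every internal node.

1. A safe candidate has utility 20.
2. One candidate is revealed at time $h$. Its utility is 24 with probability $1-\alpha_0^2$, and 0 otherwise.
3. For each $t\le r$, one candidate branches on a fair bit $z_t$ at time $t$ and is revealed at time $h$. If $z_t=0$, its utility is 25 with probability $1-\alpha_t$. If $z_t=1$, its utility is 24 with probability $1-\alpha_t^2$. Otherwise its utility is 0.
4. For each $t\in\{1,\dots,h\}$, a *lottery* is revealed at time $t$. Its utility is 0 with probability $q_t\in[1/5,1]$, chosen below, and 25 otherwise.

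If a lottery pays 25, stopping is optimal. Before time $h$, as long as none has paid, the best expected utility is 20. In such a state at time $t$, write the optimal remaining gain, excluding costs already paid, as $20+D_t(z_1,\dots,z_t)$.

*The last step.* Given $z$, the maximum over the candidates of types 1–3 is at most 20 with probability $\Lambda\xi/2$. It is at most 24 with probability $2\Lambda/\xi$. Its expectation is therefore $25-2\Lambda(\xi+1/\xi)$. Set $q_h=1/(2\Lambda(2+\gamma))$, which lies in $[1/5,1]$. Then
$$D_r=\Big(1-\frac{\xi+1/\xi}{2+\gamma}\Big)^+=s_rf_r,\qquad\text{where }s_r=\frac\gamma{2+\gamma}.$$

*The earlier steps.* For $t\le r$ write $q_t=1/(5-\kappa_t)$. The advantage of waiting over stopping at time $t-1$ is
$$25(1-q_t)+q_t(20+E_{z_t}D_t)-4-20=q_t(E_{z_t}D_t-\kappa_t).$$
For $t\ge2$, choose $\kappa_t=0$ at SUM indices and $\kappa_t=s_t/2$ at AND indices. Then $D_t=s_tf_t$ implies $D_{t-1}=s_{t-1}f_{t-1}$, where $s_{t-1}=q_ts_t/2$.

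The number $1/s_r$ is an integer, and $1/s_{t-1}$ equals $10/s_t$ or $10/s_t-1$. So all numbers have polynomial length, and $q_t\in[1/5,1]$.

Finally, choose $\kappa_1=s_1/4$. The advantage of waiting at time 0 is $q_1s_1(2f_0-1)/4$. Waiting is thus strictly optimal if $\Phi$ is true, and stopping is strictly optimal if it is false. The optimal gain is at least $20+q_1s_1/4$ exactly when $\Phi$ is true. □

**Proof of Theorem 2:** Given a Boolean circuit, the gate equations of Lemma 8 form a system $Az=b$ that is solvable exactly when the circuit is satisfiable. Construct the candidates of types 1–3 and the last lottery. Reveal all the bits $z_t$ at time 1 and everything else at time 2. Put $\mu=2^{-r-1}s_r$, $c(1)=\mu$ and $c(2)=\mu+4$.

By the calculation for the last step above, the advantage of waiting at time 0 is $s_r\Pr(Az=b)-\mu$. This equals $-\mu$ if the circuit is unsatisfiable, and is at least $\mu$ otherwise. The first action of any policy with error below $\mu=c(h-1)$ therefore decides satisfiability. □

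## References

AmaniHamedani, A., Aouad, A., Işık, S., Kesselheim, T., & Saberi, A. (2026). Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

Braverman, M., & Pasricha, K. (2014). The computational hardness of pricing compound options. In *ITCS*.

Chen, Y., & Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227. Later titled *Polynomial time algorithm for optimal stopping with fixed accuracy*.

Fu, H., Li, J., & Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. In *ICALP*.

Kalech, M., & Pfeffer, A. (2010). Decision making with dynamically arriving information. In *AAMAS*, pp. 267–274.

Kalech, M., & Reches, S. (2015). Decision making with dynamic uncertain events. *Journal of Artificial Intelligence Research*, *54*, 233–275.

Karp, R. M., Luby, M., & Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, *10*(3), 429–448.

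Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, *49*, 193–208.

Li, J., & Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*.

Ma, M., & Tzamos, C. (2023). Buying information for stochastic optimization. In *ICML*, PMLR 202, pp. 23388–23411.

Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences*, *31*(2), 288–301.

Reches, S., Kalech, M., & Stern, R. (2011). When to stop? That is the question. In *AAAI*.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, *12*(4), 1213–1216.

Segev, D., & Singla, S. (2020). Efficient approximation schemes for stochastic probing and prophet problems. arXiv:2007.13121.

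Stockmeyer, L. J., & Meyer, A. R. (1973). Word problems requiring exponential time. In *STOC*, pp. 1–9.
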